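# One Update Is Harder than Two: Equivalence of Evolving Logic Programs with Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sequences of logic programs are *$k$-equivalent* if no $k$ further updates lead them to different beliefs, and *strongly equivalent* if this holds for all $k$. We study these notions for function-free programs with variables, where updates may introduce new constants. For the dynamic stable model semantics, its refined version, and the justified update semantics, we show that $k$-equivalence is decidable if and only if $k\neq 1$. For $k\ge 2$, it coincides with strong equivalence and is coNEXPTIME-complete. For $k=1$, it is $\Pi^0_1$-complete. Undecidability needs an unsafe rule, but one unsafe fact is enough. If the rule bodies of the compared sequences are negation-free, then 1-equivalence is 2-EXPTIME-complete, whereas 2-equivalence is NP-complete. The two notions differ already over two propositional atoms, contrary to a statement in the literature.

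**Keywords:** logic program updates, dynamic stable models, program equivalence, locality, undecidability, computational complexity

## 1 Introduction

A knowledge base maintained by rule updates is commonly represented as a sequence $\mathbf P=(P_0,\dots,P_n)$ of logic programs, in which later rules may override earlier ones [1, 2, 7, 12]. Before replacing such a sequence by a simpler one, we need to know that future updates will not expose the change.

Eiter, Fink, Sabbatini, and Tompits [8] introduced a hierarchy of equivalences for this purpose. Two sequences are *$k$-equivalent* if they have the same beliefs after any $k$ or fewer common updates. A semantics is *$k$-local* if $k$-equivalence implies equivalence under any number of updates. They proved that the update answer set semantics is 1-local, and reported the same property, citing Leite [11], for dynamic stable models. For propositional programs, they found every level of the hierarchy to be coNP-complete. On this account, the number of future updates does not matter once it is positive.

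**Main problems addressed.** Typical knowledge bases, including the shopping and mail agents of [8], contain variables, and their updates mention new objects. We ask for which $k$ it is decidable whether two such knowledge bases are $k$-equivalent, and at what cost. We consider dynamic stable models (DS) [2], refined dynamic stable models (RD) [1], and justified updates (JU) [12].

**Main results.** All programs are function-free. The following results hold for each of the three semantics.

**(1)** We characterize $k$-equivalence for every $k\geq 1$. The semantics is 2-local, and it is not 1-local even over two propositional atoms. Thus, the locality statement for DS in [8] has to be corrected.

**(2)** We show that 1-equivalence is undecidable, while $k$-equivalence is coNEXPTIME-complete for every $k\ge2$. Undecidability holds for sequences of two programs with predicates of arity at most two and one unsafe rule. Under DS and RD, the problem is also undecidable for single programs.

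**(3)** We determine how the complexity depends on the position of default negation in the compared sequences. If negation occurs only in rule bodies, then 1-equivalence is coNEXPTIME-complete. The same holds if all rules are safe. If negation occurs only in rule heads, then 1-equivalence is 2-EXPTIME-complete, whereas $k$-equivalence is NP-complete for $k\ge2$.

For comparison, we show that under the update answer set semantics, $k$-equivalence is coNEXPTIME-complete for all $k\ge1$. Hence the two main semantics of [8] differ in the decidability of 1-equivalence.

The reason for these results can be stated informally. The last update in a sequence can never successfully oppose a literal that holds in the resulting model. A single update therefore leaves the old derivations of true literals intact, and observes only their cumulative effect. With two updates, the first can cancel old rules and the second can reassert their heads. This isolates individual derivation steps, which are easier to compare.

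Section 2 fixes notation. Section 3 gives the characterizations, Section 4 proves undecidability, and Section 5 treats the decidable cases. Section 6 discusses related work.

## 2 Preliminaries

We use a first-order language without equality and function symbols, with infinitely many constants and predicates. A *literal* is an atom $A$ or a *negative literal* $\mathit{not}\,A$. These two are complementary, and $\overline L$ denotes the complement of $L$. A *rule* has the form $L\leftarrow B$, where the *head* $L$ is a literal and the *body* $B$ is a finite set of literals. It is a *fact* if $B=\emptyset$. A *program* (a generalized logic program, in the terminology of [2, 8]) is a finite set of rules.

In a sequence $\mathbf P=(P_0,\dots,P_n)$, the rules of $P_i$ and their ground instances have *level* $i$. As usual [16], occurrences of a rule on different levels count as different rules. We write $+$ for concatenation. A sequence is

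- *normal*, if all heads are atoms;
- *positive-body*, if all bodies consist of atoms; and
- *safe*, if each variable of a rule occurs in an unnegated atom of its body.

### 2.1 Dynamic stable models and two variants

Fix a finite set of predicates and a finite nonempty set $D$ of constants, the *domain*, which include the symbols of $\mathbf P$. Replace each rule by its ground instances over $D$. An *interpretation* $S$ contains exactly one of $A$ and $\mathit{not}\,A$ for each ground atom $A$. A ground rule is *applicable* if its body is contained in $S$.

An applicable rule with head $L$ and level $i$ is *rejected* if there is an applicable rule with head $\overline L$ whose level $j$ is as in the following table. The table also defines the *assumptions*.

| semantics | rejecting level | assumptions |
|---|---|---|
| JU | $j>i$ | all negative literals of $S$ |
| DS | $j>i$ | all $\mathit{not}\,A$ such that no rule with head $A$ is applicable |
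| RD | $j\ge i$ | as for DS |

The interpretation $S$ is a *model* of $\mathbf P$ if it is the least set of literals that contains the assumptions and is closed under the unrejected rules. Here, rules are read as Horn clauses over literals.

### 2.2 Equivalence of update sequences

Given sequences $\mathbf P$ and $\mathbf Q$, let $C$ be the set of their constants, or a fixed singleton if they have none. A *continuation* is a sequence $\mathbf R$ of zero or more programs. Both $\mathbf P+\mathbf R$ and $\mathbf Q+\mathbf R$ are evaluated over the predicates of $\mathbf P,\mathbf Q,\mathbf R$, with the domain consisting of $C$ and the constants of $\mathbf R$.

**Definition 1** (cf. [8]). $\mathbf P$ and $\mathbf Q$ are *$k$-equivalent* if $\mathbf P+\mathbf R$ and $\mathbf Q+\mathbf R$ have the same models for every continuation $\mathbf R$ of at most $k$ programs. They are *strongly equivalent* if they are $k$-equivalent for all $k$. A semantics is *$k$-local* if $k$-equivalence implies strong equivalence.

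The definition in [8] compares *belief sets*, i.e., the sets of rules true in all models. This amounts to the same, since for $L\in S$ the rule $\overline L\leftarrow S$ is false in $S$ and in no other interpretation.

Clearly, 0-equivalence is decidable by grounding. Syntactic restrictions below always concern $\mathbf P$ and $\mathbf Q$, and never the continuation. Unless a semantics is named, statements hold for each of JU, DS, and RD.

## 3 Characterizing $k$-Equivalence

### 3.1 Active rules and settled literals

We first isolate the information about a sequence which matters for a candidate model.

**Definition 2.** Let $\mathbf P$ be a sequence and $S$ an interpretation.

1. The *active rules* of $\mathbf P$ at $S$ are the applicable, unrejected rules with head in $S$, together with a fact $L\leftarrow$ for each assumption $L\in S$.
2. A literal $L\in S$ is *contested* if some rule with head $\overline L$ is applicable and no rule with head $L$ is applicable on a strictly higher level than that rule.
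3. A literal $L\in S$ is *settled* if it is uncontested and is the head of an active rule whose body does not contain $L$.

A *part* of $S$ is a subset $H\subseteq S$. Under JU, we also require that $H$ contain all negative literals of $S$. Put
$$T_{\mathbf P}(S,H)=\{L\in S\setminus H \mid \text{some active rule } L\leftarrow B \text{ has } B\subseteq H\}.$$
The part $H$ is *closed* for $\mathbf P$ if $T_{\mathbf P}(S,H)=\emptyset$. The least closed part, $\mathit{core}_{\mathbf P}(S)$, consists of the literals derivable by active rules.

**Lemma 1.** *$S$ is a model of $\mathbf P$ iff no literal of $S$ is contested and $\mathit{core}_{\mathbf P}(S)=S$.*

*Proof.* Inapplicable rules do not fire on subsets of $S$, so they can be ignored in the definition of a model.

Suppose $L\in S$ is contested, and let $r$ be an applicable rule with head $\overline L$ of highest level. Under JU and DS, $r$ is unrejected and $S$ is not closed under it. Under RD, $r$ rejects all applicable rules with head $L$, and $L$ is not an assumption, so $L$ is not derived. In either case, $S$ is not a model.

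Now suppose no literal is contested. Then all applicable rules with head outside $S$ are rejected. If all assumptions lie in $S$, the definition of a model reduces to $\mathit{core}_{\mathbf P}(S)=S$. Otherwise, some atom of $S$ heads no applicable rule, and $S$ is neither a model nor equal to its core. $\Box$

For a continuation $\mathbf R$, let $\mathit{For}(\mathbf R)$ be the set of all $L\in S$ such that $\mathbf R$ has an applicable rule with head $L$. Define $\mathit{Against}(\mathbf R)$ in the same way with head $\overline L$.

**Lemma 2.** *The following holds at every interpretation $S$.*

1. *$L$ is contested in $\mathbf P+\mathbf R$ iff it is contested in $\mathbf R$, or it is contested in $\mathbf P$ and $L\notin\mathit{For}(\mathbf R)$.*
2. *The active rules of $\mathbf P+\mathbf R$ are the applicable rules of $\mathbf R$ with head in $S$ that are not rejected within $\mathbf R$, and the active rules of $\mathbf P$ with head outside $\mathit{Against}(\mathbf R)$. Under JU, all assumptions are retained as well.*
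3. *For every part $H$, there is a set $U$ depending only on $\mathbf R$, $S$, and $H$ such that*
$$T_{\mathbf P+\mathbf R}(S,H)=U\cup\bigl(T_{\mathbf P}(S,H)\setminus\mathit{Against}(\mathbf R)\bigr).$$

*Proof.* All levels of $\mathbf R$ are strictly above those of $\mathbf P$. This gives Part 1, and Part 2 for rules other than assumptions. Under DS and RD, an assumption $\mathit{not}\,A\in S$ of $\mathbf P$ is lost iff $\mathbf R$ has an applicable rule with head $A$, i.e., iff $\mathit{not}\,A\in\mathit{Against}(\mathbf R)$. Part 3 follows from Part 2, since under JU the assumptions belong to $H$. $\Box$

### 3.2 One update versus two

Consider the following conditions. Each is required for all finite domains $D\supseteq C$ and all interpretations $S$ of the predicates of $\mathbf P$ and $\mathbf Q$ over $D$.

- **(E0)** The same literals of $S$ are settled in $\mathbf P$ and in $\mathbf Q$.
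- **(E1)** The same parts of $S$ are closed for $\mathbf P$ and for $\mathbf Q$.
- **(E2)** $T_{\mathbf P}(S,H)=T_{\mathbf Q}(S,H)$ for all parts $H$ of $S$.

Each condition carries over to languages with additional predicates. Indeed, a literal with a new predicate occurs in no rule of $\mathbf P$ or $\mathbf Q$, and is an assumption for both or for neither.

**Theorem 1.** *Let $\mathbf P$ and $\mathbf Q$ be sequences. Then,*

1. *they are 1-equivalent iff* (E0) *and* (E1) *hold;*
2. *they are 2-equivalent iff they are strongly equivalent iff* (E0) *and* (E2) *hold.*

*Proof. If part.* Let $S$ be a model of $\mathbf P+\mathbf R$. Assume (E0). Assume further that either (E2) holds, or (E1) holds and $\mathbf R$ is a single program. The empty continuation is covered by $\mathbf R=(\emptyset)$. By symmetry, it suffices to show that $S$ is a model of $\mathbf Q+\mathbf R$.

By Lemmas 1 and 2, no literal is contested in $\mathbf R$. If $\mathbf R$ is a single program, this means that $\mathit{Against}(\mathbf R)=\emptyset$. In both cases, Lemma 2(3) shows that $\mathbf P+\mathbf R$ and $\mathbf Q+\mathbf R$ have the same closed parts. Hence $\mathit{core}_{\mathbf Q+\mathbf R}(S)=S$.

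Suppose $L$ is contested in $\mathbf Q+\mathbf R$. Then $L$ is contested in $\mathbf Q$ and $L\notin\mathit{For}(\mathbf R)$. As $L$ is uncontested in $\mathbf P+\mathbf R$, it is uncontested in $\mathbf P$. The rule that first derives $L$ in $\mathit{core}_{\mathbf P+\mathbf R}(S)$ does not have $L$ in its body, and it is active in $\mathbf P$ by Lemma 2(2). So $L$ is settled in $\mathbf P$ but not in $\mathbf Q$, contradicting (E0). By Lemma 1, $S$ is a model of $\mathbf Q+\mathbf R$.

*Only-if part.* Suppose a condition fails at $S$ over $D$. We construct a ground continuation for which $S$ is a model on one side only, using Lemmas 1 and 2 throughout. If some $d\in D$ would be missing from the resulting domain, we add $q(d)\leftarrow q(d)$ for a new predicate $q$ and make all $q$-atoms false in $S$. This does not affect the argument.

If (E0) fails at $L$, take $R=\{K\leftarrow\ \mid K\in S\setminus\{L\}\}$. Then $S$ is a model of $\mathbf P+R$ iff $L$ is settled in $\mathbf P$, and likewise for $\mathbf Q$.

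If (E1) fails at $H$, then $H\ne S$. Following the construction of [14], take
$$R=\{K\leftarrow\ \mid K\in H\}\cup\{K\leftarrow K'\mid K,K'\in S\setminus H\}.$$
Here $\mathit{For}(R)=S$ and $\mathit{Against}(R)=\emptyset$, so nothing is contested after the update. The only parts closed under the rules of $R$ are $H$ and $S$. Thus, $S$ is a model of $\mathbf P+R$ iff $H$ is not closed for $\mathbf P$, and likewise for $\mathbf Q$.

If (E2) fails, say $L\in T_{\mathbf P}(S,H)\setminus T_{\mathbf Q}(S,H)$, take $\mathbf R=(R_1,R_2)$ with
$$R_1=\{\overline K\leftarrow\ \mid K\in S\setminus\{L\}\},\qquad R_2=\{K\leftarrow\ \mid K\in H\}\cup\{K\leftarrow L\mid K\in S\setminus H\}.$$
Every literal of $S$ heads an applicable rule of $R_2$, so nothing is contested after the updates. All rules of $R_2$ are active, and $\mathit{Against}(\mathbf R)=S\setminus\{L\}$. The core of $\mathbf P+\mathbf R$ contains $H$, hence $L$, and hence all of $S$. On the other hand, $H\neq S$ is closed for $\mathbf Q+\mathbf R$. So $S$ is a model of $\mathbf P+\mathbf R$ only. $\Box$

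### 3.3 Locality

The next lemma will be used in several constructions.

**Lemma 3.** *Let $g$ be a ground atom, and let $\mathbf Q$ result from $\mathbf P$ by adding the fact $g\leftarrow$ on level $i$. Suppose that some rule $g\leftarrow B$ of $\mathbf P$ on level $i$, with $g\notin B$, is applicable in $S$. Then the same literals are settled in $\mathbf P$ and $\mathbf Q$ at $S$. The closed parts of $S$ differ iff the new fact is active and $g\notin\mathit{core}_{\mathbf P}(S)$.*

*Proof.* The new fact has the same head and level as $g\leftarrow B$. It therefore changes no rejections, assumptions, or contested literals, and it is active iff $g\leftarrow B$ is. This gives the first claim. If the fact is active, the closed parts for $\mathbf Q$ are those closed parts for $\mathbf P$ which contain $g$. Otherwise, the active rules coincide. $\Box$

**Example 1.** Let
$$\mathbf P=(\{a\leftarrow,\ \ b\leftarrow a,\ \ b\leftarrow \mathit{not}\,a\},\ \{\mathit{not}\,b\leftarrow \mathit{not}\,a\}),$$
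and let $\mathbf Q$ result by adding $b\leftarrow$ on level 0. Lemma 3 applies to every $S$. The new fact is active only at $S=\{a,b\}$, where $b\in\mathit{core}_{\mathbf P}(S)$. Hence $\mathbf P$ and $\mathbf Q$ are 1-equivalent.

Now let $\mathbf R=(\{\mathit{not}\,a\leftarrow\},\{a\leftarrow b\})$. At $\{a,b\}$, nothing is contested after these updates. The active rules of $\mathbf P+\mathbf R$ are just $b\leftarrow a$ and $a\leftarrow b$, while $\mathbf Q+\mathbf R$ also has $b\leftarrow$. So $\{a,b\}$ is a model of $\mathbf Q+\mathbf R$ but not of $\mathbf P+\mathbf R$.

Together with Theorem 1, this gives the following result.

**Theorem 2.** *JU, DS, and RD are 2-local. None of them is 1-local, even over two propositional atoms.*

For propositional sequences, a violation of (E0), (E1), or (E2) can be guessed and checked in polynomial time. The coNP upper bound for DS in [8, Section 7.1], which was based there on 1-locality, thus remains valid. Moreover, 1-locality can be recovered in a special case.

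**Proposition 1.** *Under DS and RD, 1-equivalent normal sequences are strongly equivalent.*

*Proof.* No rule of a normal sequence is rejected. Suppose $L\in T_{\mathbf Q}(S,H)\setminus T_{\mathbf P}(S,H)$. We show that (E1) fails.

If $L$ is negative, it is an assumption for $\mathbf Q$ only. Then $S\setminus\{L\}$ is closed for $\mathbf P$ only.

If $L$ is an atom, no ground rule of $\mathbf P$ with head $L$ has its body in $H$. Extend $H\cup\{L\}$ to an interpretation $S'$ as follows. For each remaining atom $A$, choose $\mathit{not}\,A$ if some ground rule of $\mathbf P$ with head $A$ has its body in $H$, and choose $A$ otherwise. None of the negative literals so chosen is an assumption for $\mathbf P$. Hence $T_{\mathbf P}(S',H)=\emptyset$, whereas $L\in T_{\mathbf Q}(S',H)$. $\Box$

## 4 Undecidability of 1-Equivalence

A *pattern* is a finite set of constant-free literals. A structure *avoids* a pattern if no assignment makes all its literals true, with $\mathit{not}$ read classically. Fix a binary predicate $e$. A *solution* of a finite set $\mathcal V$ of patterns is a finite nonempty structure which avoids all of them and in which every element has an $e$-successor.

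**Lemma 4.** *The existence of a solution is $\Sigma^0_1$-complete, even for patterns over unary and binary predicates.*

*Proof.* Consider the equality-free sentences $\forall x\exists y\forall z\,\psi$ with $\psi$ quantifier-free, over unary and binary predicates. They form a conservative reduction class, so their finite satisfiability problem is $\Sigma^0_1$-complete [4, Section 3.1]. Take $e$ to be new, and let the patterns be the disjuncts of a disjunctive normal form of $e(x,y)\wedge\neg\psi$. A finite structure satisfies the sentence iff it can be expanded to a solution. $\Box$

**Theorem 3.** *Deciding 1-equivalence is $\Pi^0_1$-complete under each of JU, DS, and RD. Hardness holds if all predicates have arity at most two, $\mathbf Q$ results from $\mathbf P$ by adding one ground fact, and either of the following restrictions is imposed:*

1. *$\mathbf P$ consists of two programs, and its only unsafe rule is a fact $w(X)\leftarrow$;*
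2. *the semantics is DS or RD, and $\mathbf P$ is a single program.*

*Proof. Membership.* Enumerate all programs $R$, and compare the models of $\mathbf P+R$ and $\mathbf Q+R$.

*Hardness, Part 1.* Given $\mathcal V$, take new predicates $w$ and $g$ and a constant $c$. Let $\mathbf P=(P_0,P_1)$, where
$$
\begin{aligned}
P_0={}&\{\,w(X)\leftarrow,\quad g\leftarrow w(X),\quad g\leftarrow \mathit{not}\,w(c)\,\},\\
P_1={}&\{\,\mathit{not}\,w(X)\leftarrow e(X,Y),w(Y)\,\}\ \cup\ \{\,\mathit{not}\,g\leftarrow \mathit{not}\,w(c)\,\}\ \cup\\
&\{\,\mathit{not}\,g\leftarrow V,w(X_1),\dots,w(X_l)\mid V\in\mathcal V \text{ with variables } X_1,\dots,X_l\,\}.
\end{aligned}
$$
Let $\mathbf Q=(P_0\cup\{g\leftarrow\},P_1)$. We claim that $\mathbf P$ and $\mathbf Q$ are 1-equivalent iff $\mathcal V$ has no solution.

In every $S$, one of $g\leftarrow w(c)$ and $g\leftarrow\mathit{not}\,w(c)$ is applicable. By Lemma 3 and Theorem 1, 1-equivalence fails iff, at some $S$, the new fact is active and $g\notin\mathit{core}_{\mathbf P}(S)$.

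Put $W=\{d\mid w(d)\in S\}$. The new fact is active iff $g\in S$ and no rule with head $\mathit{not}\,g$ is applicable. The latter says that $c\in W$ and that the structure induced by $S$ on $W$ avoids all patterns.

In this situation, the active rules of $\mathbf P$ with head $g$ are the rules $g\leftarrow w(d)$ for $d\in W$. Thus $g\notin\mathit{core}_{\mathbf P}(S)$ iff every fact $w(d)\leftarrow$ with $d\in W$ is rejected. This says that every element of $W$ has an $e$-successor in $W$.

So a failure of 1-equivalence yields a solution with universe $W$. Conversely, given a solution, name its elements by constants, one of which is $c$, and make $g$ and all $w(d)$ true. This yields an interpretation as required.

*Hardness, Part 2.* Under RD, rules of equal level reject each other. The preceding argument then applies unchanged to the single programs $P_0\cup P_1$ and $P_0\cup P_1\cup\{g\leftarrow\}$.

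Under DS, a single program rejects nothing, so we use assumptions instead. Take new predicates $z$ and $g$. Let $P$ consist of the rules
$$
\begin{array}{ll}
p(\bar X)\leftarrow,\qquad \mathit{not}\,p(\bar X)\leftarrow & \text{for } p=e \text{ and each predicate } p \text{ of } \mathcal V,\\
\mathit{not}\,g\leftarrow V & \text{for each } V\in\mathcal V,\\
z(X)\leftarrow e(X,Y),\mathit{not}\,z(Y),\\
g\leftarrow \mathit{not}\,z(X),\qquad \mathit{not}\,g\leftarrow \mathit{not}\,z(X),
\end{array}
$$
and let $Q=P\cup\{\mathit{not}\,g\leftarrow\}$. Given $S$, put $Z=\{d\mid \mathit{not}\,z(d)\in S\}$.

Condition (E0) can fail only at $g$ or $\mathit{not}\,g$. If $Z\neq\emptyset$, whichever of these lies in $S$ is contested in both programs. If $Z=\emptyset$, no rule with head $g$ is applicable. Then $g$, if in $S$, is settled in neither program, and $\mathit{not}\,g$, if in $S$, is settled in both. So (E0) holds.

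The closed parts differ iff $\mathit{not}\,g\in S\setminus\mathit{core}_P(S)$. The core contains all literals of $S$ over $e$ and the predicates of $\mathcal V$. Therefore, $\mathit{not}\,g\in S$ stays outside the core iff the following three conditions hold:

- $\mathit{not}\,g$ is not an assumption, i.e., $Z\ne\emptyset$;
- $S$ avoids all patterns;
- no $\mathit{not}\,z(d)$ with $d\in Z$ is an assumption, i.e., every element of $Z$ has an $e$-successor in $Z$.

In that case, the structure induced on $Z$ is a solution. Conversely, any solution yields such an $S$ by making $g$ and all $z(d)$ false. $\Box$

## 5 Complexity

We now turn to the decidable cases. Let $N$ be the total size of $\mathbf P$ and $\mathbf Q$. Predicate arities are not bounded in this section.

### 5.1 Small domains

**Lemma 5.**

1. *If* (E0) *or* (E2) *fails, then it fails over a domain of size $O(N)$.*
2. *If both sequences are safe and* (E1) *fails, then it fails over a domain of size $2^{N^{O(1)}}$.*
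3. *Under JU, if each sequence is normal or a single program, and* (E1) *fails, then it fails over a domain of size $O(N)$.*

*Proof.* Let $S$ be an interpretation over $D$, and let $C\subseteq D'\subseteq D$. Write $X|D'$ for the set of literals of $X$ over $D'$, and put $S'=S|D'$. A ground rule over $D'$ is applicable in $S'$ iff it is applicable in $S$. Restriction thus only removes applicable rules. In particular, an active rule over $D'$ stays active.

Call $D'$ *adequate* for $L\in S'$ if the following holds for each level of either sequence and each of the heads $L$ and $\overline L$: if the level has a rule with this head that is applicable in $S$, then it has one over $D'$. In that case, for both sequences,

$(\ast)$ $L$ is contested at $S'$ iff it is contested at $S$, and a rule over $D'$ with head $L$ is active at $S'$ iff it is active at $S$.

This includes the facts for assumptions. Adequacy for $L$ is achieved by adding the constants of at most one instance of each input rule, hence at most $N$ constants. It persists when $D'$ grows.

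*Part 1.* By symmetry, let $L$ be settled in $\mathbf Q$ but not in $\mathbf P$, or let $L\in T_{\mathbf Q}(S,H)\setminus T_{\mathbf P}(S,H)$. Let $r$ be an active rule of $\mathbf Q$ witnessing this. Take $D'$ to contain $C$ and the constants of $r$, and to be adequate for $L$. By $(\ast)$, the violation persists at $S'$, with $H|D'$ in place of $H$.

*Part 2.* Let $H$ be closed for $\mathbf P$, and let $r$ witness $L\in T_{\mathbf Q}(S,H)$. Let $D_0$ consist of $C$ and the constants of $r$. Choose $D'\supseteq D_0$ adequate for all literals of $S|D_0$, of which there are at most $N|D_0|^N$. Let $H'$ consist of $H|D_0$ and all negative literals of $S'$ that are not over $D_0$. Then $H'$ is a part of $S'$, and $r$ witnesses $L\in T_{\mathbf Q}(S',H')$.

Suppose that an active rule $r'$ witnesses $K\in T_{\mathbf P}(S',H')$. If $r'$ is an assumption, then $K$ is negative and not in $H'$, so it is over $D_0$. Otherwise, $r'$ is over $D_0$ by safety, since all atoms in $H'$ are. In both cases, the body of $r'$ lies in $H|D_0$, and $r'$ is active at $S$ by $(\ast)$. As $H$ is closed, $K\in H|D_0\subseteq H'$, a contradiction. So $H'$ is closed for $\mathbf P$ but not for $\mathbf Q$.

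*Part 3.* Here no rule is rejected, and the assumptions are all negative literals of $S$. Restriction therefore does not change whether a rule is active. With $H$ and $D_0$ as in Part 2, the violation persists for $S|D_0$ and $H|D_0$. $\Box$

**Theorem 4.** *The following problems are coNEXPTIME-complete:*

1. *strong equivalence, and $k$-equivalence for any $k\ge2$, of arbitrary sequences;*
2. *1-equivalence of safe sequences, and 1-equivalence of normal sequences;*
3. *under JU, 1-equivalence of single programs.*

*In each case, hardness holds for single programs that are safe and normal.*

*Proof. Membership.* By Theorem 1 and Lemma 5, inequivalence is witnessed over a domain of size $2^{N^{O(1)}}$. For normal sequences under DS and RD, we use Proposition 1 in addition. The groundings over such a domain again have size $2^{N^{O(1)}}$. Thus $S$ and $H$ can be guessed and checked in exponential time.

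*Hardness.* Satisfiability of equality-free Bernays–Schönfinkel sentences is NEXPTIME-complete [13]. By Skolemization and conversion to definitional clause form, so is satisfiability of a finite set $\Gamma$ of function-free clauses. Let $c_1,\dots,c_m$ be the constants of $\Gamma$, where we may assume $m\ge1$. For $\gamma\in\Gamma$, let $V_\gamma$ consist of the complements of its literals. With new predicates $g$ and $u$, put
$$
\begin{aligned}
P&=\{\,g\leftarrow V_\gamma,u(X_1),\dots,u(X_l)\mid \gamma\in\Gamma\text{ with variables }X_1,\dots,X_l\,\},\\
Q&=P\cup\{\,g\leftarrow \mathit{not}\,g,u(c_1),\dots,u(c_m)\,\}.
\end{aligned}
$$
The new rule is never active. If $\Gamma$ is unsatisfiable, then whenever the new rule is applicable, so is some instance of a rule of $P$ over $c_1,\dots,c_m$. Hence $P$ and $Q$ always have the same contested literals and active rules, and are strongly equivalent.

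If $\Gamma$ is satisfiable, extend a Herbrand model by $\mathit{not}\,g$ and all $u(c_i)$. Then $\mathit{not}\,g$ is settled in $P$ and contested in $Q$, so the programs are not 1-equivalent. $\Box$

Combining our results, we obtain the answer to the question of the introduction.

**Corollary 1.** *Under each of JU, DS, and RD, $k$-equivalence of function-free sequences is decidable iff $k\ne1$. Sequences that are not strongly equivalent are separated by two ground updates with $O(N)$ constants. In contrast, for sequences that are not 1-equivalent, no computable function of $N$ bounds the size of a smallest separating update.*

*Proof.* The first claim follows from Theorems 3 and 4, and the second from Lemma 5(1) and the proof of Theorem 1. A computable bound in the last claim would leave finitely many updates to test, up to renaming, contradicting Theorem 3. $\Box$

### 5.2 Positive-body sequences

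We use two known results. *Guarded negation first-order logic* (GNFO) is built from atoms and equalities by $\wedge$, $\vee$, $\exists$, and guarded negation $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains all free variables of $\varphi$. Sentences may be negated freely.

**Fact 1** [3]. *Satisfiability of GNFO sentences is in 2-EXPTIME, and every satisfiable GNFO sentence has a finite model.*

Our sentences contain constants and have relational guards. To apply Fact 1, turn the constants into outermost existential variables, append these to the arguments of every predicate, and guard negated sentences by one new atom containing them all.

A *disjunctive inclusion dependency* has the form $\forall\bar X\,(r(\bar X)\rightarrow\bigvee_j\exists\bar Y_j\,\beta_j)$, where $\bar X$ lists distinct variables and the $\beta_j$ are atoms.

**Fact 2** [5]. *Given a finite set $\Delta$ of ground atoms, a finite set $\Sigma$ of disjunctive inclusion dependencies, and a Boolean conjunctive query $q$, deciding $\Delta\cup\Sigma\models q$ is 2-EXPTIME-hard.*

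**Theorem 5.** *For positive-body sequences,*

1. *strong equivalence, and $k$-equivalence for any $k\ge2$, are NP-complete;*
2. *1-equivalence is 2-EXPTIME-complete.*

*Proof.* Represent an interpretation $S$ and a subset $H\subseteq S$ by relations $p^H\subseteq p^S$ that record their atoms. Let $L$ be $p(\bar x)$ or $\mathit{not}\,p(\bar x)$, and let $X\in\{S,H\}$. The statement "level $i$ has a ground rule with head $L$ and body in $X$" is a disjunction of formulas $\exists\bar y\,(\bar x=\bar t\wedge B^X)$. There is one disjunct for each rule of that level whose head has the predicate and sign of $L$, where $\bar t$ lists its head arguments and $B$ is its body. We call these existential positive formulas *level formulas*.

For a sequence and a ground literal $L\in S\setminus H$, define three numbers, each of which is $-1$ if there is no such rule:

- $h$, the highest level of a rule with head $L$ and body in $H$;
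- $s$, the highest level of a rule with head $L$ and body in $S$;
- $o$, the highest level of a rule with head $\overline L$ and body in $S$.

Then $L$ is contested iff $o\ge\max(s,0)$. Say that $H$ *produces* $L$ if $L$ heads an active rule with body in $H$. This holds iff
$$
\begin{array}{ll}
\text{JU:}& h\ge\max(o,0),\ \text{ or } L \text{ is negative};\\
\text{DS:}& h\ge\max(o,0),\ \text{ or } L \text{ is negative and } o=-1;\\
\text{RD:}& h>o,\ \text{ or } L \text{ is negative and } o=-1.
\end{array}
$$
In particular, production is expressed by a Boolean combination of level formulas, of polynomial size.

*Membership, Part 1.* Strong equivalence fails iff, for some $S$, some $H\subseteq S$, and some $L\in S\setminus H$,

(i) $H$ produces $L$ in exactly one of the sequences, or

(ii) $H$ produces $L$ in both, and $L$ is contested in exactly one.

Indeed, (i) occurs iff (E2) fails. For JU, note that $L$ in (i) is an atom, and that adding the negative literals of $S$ to $H$ has no effect. Furthermore, (ii) violates (E0), and a violation of (E0) at $L$ gives (i) or (ii) with $H=S\setminus\{L\}$.

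A *profile* specifies the predicate $p$ and the sign of $L$, the numbers $h,s,o$ for both sequences, and, for each nonnegative number, an input rule whose instance attains it. There are polynomially many profiles, and a profile determines whether (i) or (ii) holds. Call it *bad* if so.

That a profile is realized is expressed by a formula $\alpha\wedge\neg\beta$, with all free variables read existentially. The formula $\alpha$ is the conjunction of

- the bodies of the chosen rules, renamed apart, where bodies required to lie in $H$ are asserted for both $H$ and $S$;
- the equations between their head arguments and $\bar x$; and
- $p^S(\bar x)$, if $L$ is an atom.

The formula $\beta$ is the disjunction of the level formulas for all levels above the respective numbers, together with $p^H(\bar x)$ if $L$ is an atom and $p^S(\bar x)$ otherwise.

If the equations identify distinct constants, the profile is not realized. Otherwise, form the canonical structure of $\alpha$ (cf. [6]). Its elements are the constants in $C$ and the variables of $\alpha$, modulo the equations, and its facts are the atoms of $\alpha$. It satisfies $p^H\subseteq p^S$ for all $p$ and maps homomorphically into every model of $\alpha$. Since homomorphisms preserve $\beta$, the profile is realized iff $\beta$ is false in this structure.

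Hence the sequences are strongly equivalent iff $\beta$ is true in the canonical structure of each bad profile with consistent equations. All these polynomially many existential positive statements can be verified together in NP.

*Hardness, Part 1.* Given a graph $G$, let $B$ contain $e(X_u,X_v)$ for each edge $uv$. Let $K$ consist of the six atoms $e(i,j)$ with distinct $i,j\in\{1,2,3\}$. Compare $P=\{g\leftarrow B\}$ with $Q=P\cup\{g\leftarrow K\}$. If $G$ is 3-colorable, some instance of $B$ lies in $K$, so the numbers $h,s,o$ always agree. Otherwise, $g$ is settled in $Q$ only, at the interpretation whose true atoms are $K\cup\{g\}$.

*Membership, Part 2.* By Lemma 5(1), (E0) can be tested in 2-EXPTIME. Up to symmetry, (E1) fails iff some part $H$ is closed for $\mathbf P$ and some $L$ lies in $T_{\mathbf Q}(S,H)$. As bodies are positive, we may add to $H$ all negative literals of $S$ other than $L$.

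Fix the predicate and sign of $L$, and represent its arguments by new constants, which need not denote distinct or new elements. The situation is then described by the conjunction of

- $\neg(c=c')$, for all distinct $c,c'\in C$;
- $\neg\exists\bar x\,(p^H(\bar x)\wedge\neg p^S(\bar x))$, for each predicate $p$;
- $\neg\exists\bar x\,(p^S(\bar x)\wedge\neg p^H(\bar x)\wedge\pi_p(\bar x))$, for each predicate $p$, where $\pi_p$ says that $H$ produces $p(\bar x)$ in $\mathbf P$; and
- a Boolean combination of existential positive sentences saying that $L\in S\setminus H$, and that $H$ produces $L$ in $\mathbf Q$ but not in $\mathbf P$. For negative $L$, the first of these requirements just says that the atom of $L$ is not in $S$.

Each inner negation in the third item can be guarded by $p^S(\bar x)$. We thus obtain polynomially many GNFO sentences of polynomial size, and (E1) fails iff one of them has a finite model. Now apply Fact 1.

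*Hardness, Part 2.* Let $\Delta,\Sigma,q$ be as in Fact 2, and view $q$ as a set of atoms. The conjunction of $\Delta$, $\Sigma$, $\neg q$, and the inequalities between constants is in GNFO. So $\Delta\cup\Sigma\not\models q$ iff there is a finite countermodel.

Take new nullary predicates $g$ and $t$. For each $\delta\in\Sigma$, take a new predicate $w_\delta$ with the arity of its premise. For a set $B$ of atoms, let
$$B^*=B\cup\{w_\delta(\bar u)\mid r(\bar u)\in B,\ \delta\in\Sigma\text{ has premise predicate } r\}.$$
Below, $\delta$ ranges over $\Sigma$, the tuple $\bar X$ lists its premise variables, and $\beta_j$ ranges over its conclusion atoms. Let $\mathbf P=(P_0,P_1,P_2,P_3)$, where
$$
\begin{aligned}
P_0&=\{g\leftarrow\},\\
P_1&=\{\mathit{not}\,g\leftarrow t,\Delta^*\},\\
P_2&=\{g\leftarrow t\}\cup\{w_\delta(\bar X)\leftarrow,\ \ g\leftarrow w_\delta(\bar X)\mid\delta\},\\
P_3&=\{\mathit{not}\,g\leftarrow q^*\}\cup\{\mathit{not}\,w_\delta(\bar X)\leftarrow\{\beta_j\}^*\mid\delta,j\}.
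\end{aligned}
$$
Let $\mathbf Q$ result by adding $g\leftarrow$ on level 2.

Suppose first that the rule of $P_1$ is not applicable in $S$. Then all applicable rules with head $\mathit{not}\,g$ have level 3. The new fact therefore has exactly the same effect as the fact in $P_0$, and neither (E0) nor (E1) fails at $S$.

Suppose next that $\{t\}\cup\Delta^*\subseteq S$. Then Lemma 3 applies, by the rule $g\leftarrow t$. In $\mathbf P$, the fact in $P_0$ is rejected and $t$ is not derivable. So (E0) holds at $S$, and (E1) fails at $S$ iff

- $g\in S$ and no instance of $q^*$ lies in $S$; and
- for each $w_\delta(\bar d)\in S$, some instance of some $\{\beta_j\}^*$ with $\bar X=\bar d$ lies in $S$.

Given such an $S$, let $I$ be the set of atoms $A$ over the original predicates with $\{A\}^*\subseteq S$. Then $I$ contains $\Delta$, falsifies $q$ by the first condition, and satisfies $\Sigma$ by the second. Conversely, a finite countermodel $I$ gives such an $S$, with true atoms $I^*\cup\{g,t\}$. Hence $\mathbf P$ and $\mathbf Q$ are 1-equivalent iff $\Delta\cup\Sigma\models q$. $\Box$

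Table 1 collects the results.

**Table 1.** Complexity of $k$-equivalence of function-free sequences under JU, DS, and RD. All entries are completeness results.

| compared sequences | $k=1$ | $k\ge2$, and strong equivalence |
|---|---|---|
| arbitrary | $\Pi^0_1$ | coNEXPTIME |
| positive-body | 2-EXPTIME | NP |
| normal | coNEXPTIME | coNEXPTIME |
| safe | coNEXPTIME | coNEXPTIME |

### 5.3 Update answer sets

Finally, we consider the other main semantics of [8], which is developed in [7]. It concerns *extended* programs. Their heads are classical literals $A$ or $\neg A$, or are absent in the case of constraints, and default negation occurs only in bodies. An interpretation $S$ is a consistent set of ground classical literals, and a rule is applicable if its body is true in $S$.

An applicable rule is rejected if a later applicable rule, which is *itself unrejected*, has the classically complementary head. Then $S$ is an *update answer set* if it is an answer set of the unrejected rules. Definition 1 applies with update answer sets as models.

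**Theorem 6.** *For function-free sequences of extended programs under the update answer set semantics, strong equivalence and $k$-equivalence for any $k\ge1$ are coNEXPTIME-complete.*

*Proof.* Call $S$ *admissible* if no constraint is applicable and, for each applicable rule, $S$ contains its head or the complement of its head. Define contested literals as before, using classical complements. The active rules are now *all* applicable rules with head in $S$, with their default-negated body literals deleted. Settled literals, closed parts, and the core are defined from these, every subset of $S$ being a part.

An update answer set is admissible and has no contested literal. This is because constraints are never rejected, and each applicable rule with head outside $S$ must be rejected by a later rule with head in $S$. Conversely, suppose $S$ has these two properties, and let $L\in S$. All applicable rules against $L$ are rejected by a highest applicable rule for $L$, and so reject nothing themselves. Thus, the unrejected applicable rules are exactly those with head in $S$. So Lemma 1 holds with admissibility as a further condition.

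We claim that two sequences are $k$-equivalent, for any $k\ge1$, iff they have the same admissible sets, and (E0) and (E1) hold at these sets.

For sufficiency, note that $S$ is admissible for $\mathbf P+\mathbf R$ iff it is admissible for both $\mathbf P$ and $\mathbf R$. The active rules of $\mathbf P+\mathbf R$ are those of $\mathbf P$ together with those of $\mathbf R$, and Lemma 2(1) still holds. Hence the if part of Theorem 1 works with (E1) for every continuation. For necessity, a set $S$ admissible for only one sequence gives the separating update $\{L\leftarrow\ \mid L\in S\}$. Violations of (E0) and (E1) are exposed by the single programs from the proof of Theorem 1.

Admissibility is preserved by restricting the domain, and its failure is witnessed by one ground rule. Restriction does not change whether a rule is active. The arguments for Parts 1 and 3 of Lemma 5 therefore give a domain of size $O(N)$ for every violation, which proves membership.

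For hardness, use $P$ and $Q$ from Theorem 4. If $\Gamma$ is unsatisfiable, they have the same admissible sets, contested literals, and active rules. Otherwise, the true atoms of a Herbrand model, together with all $u(c_i)$, form a set admissible for $P$ only. $\Box$

## 6 Related Work and Conclusion

The notions of $k$-equivalence and locality are due to Eiter et al. [8], as is the 1-locality of update answer sets. Their complexity analysis is propositional. Equivalence of dynamic logic programs under updates goes back to Leite [11]. Example 1 refutes the 1-locality of DS in the form stated in [8, Sections 6.1 and 7.1]. We have not checked the formulation in [11] itself.

When programs are combined by union, strong equivalence is characterized by here-and-there models, or SE-models [14, 18]. Our closed parts adapt this idea, and the separating program for (E1) is that of Lifschitz, Pearce, and Valverde [14]. Slota and Leite [17] showed that SE-models are too coarse a basis for rule updates, using the difference between the facts $p,q$ and the rules $p\leftarrow$ and $q\leftarrow p$. Example 1 hides a difference of this kind from every single update. Their RE-models [16] describe propositional programs rule by rule and support the condensing of update sequences. Condition (E2) is close in spirit to this rule-wise view. Inoue and Sakama [10] study a different notion of update equivalence, in which rules are explicitly added and removed.

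For function-free programs under union, Lin [15] reduced strong equivalence to a decidable fragment of classical logic. Eiter, Fink, Tompits, and Woltran [9] showed that it is coNEXPTIME-complete, and that uniform equivalence of disjunctive programs, where only facts are added, is undecidable. It was thus known that restricting the *form* of the added rules can destroy decidability. Under union, however, the *number* of additions is immaterial. Our results show that under JU, DS, and RD this number alone separates undecidability from decidability, and, for positive-body sequences, 2-EXPTIME from NP.

### 6.1 Further work

We have let updates be arbitrary programs that are incorporated unconditionally. The evolution frames of [8] also provide restricted event classes and update policies. These may prevent the two-step cancellation used in Theorem 1, and it would be interesting to know for which of them strong equivalence with variables remains decidable. Another issue is the exact complexity of the decidable cases under bounded predicate arities.
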